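\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NPI}{\mathrm{NPI}}
\newcommand{\npi}{\mathsf{npi}}
\newcommand{\rhoMSE}{\rho_{\mathrm{MSE}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Whiten}{\textup{\textsc{Whiten}}}

\title{From Noise Sensitivity to White Noise:\\
Reducing Gaussian Compressed Sensing to Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

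\begin{document}
\maketitle

\begin{abstract}
Let $y=Ax^0+z^0$ be $n<N$ measurements of a $k$-sparse vector $x^0\in\reals^N$,
where $A$ has iid $\normal(0,1/n)$ entries and $z^0\sim\normal(0,\sigma^2I)$.
The noise-sensitivity theory of Donoho, Maleki and Montanari treats undersampling
as if it added white noise to a direct observation of $x^0$. We show that such an
observation can actually be produced. From $(A,y)$ we generate a vector
$w\in\reals^N$ whose law, averaged over $A$, is close in total variation to
$\normal(x^0,\Lambda\sigma^2I)$ for every $k$-sparse $x^0$. Every guarantee for
denoising at that noise level, under any bounded loss, then carries over to
compressed sensing.

When $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$, a finite $\Lambda$ suffices
and the error is exponentially small. Below the $\ell_1$ phase boundary, $\Lambda$
is explicit and the construction needs only convex programming and elementary
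sampling. The same constructions accept any noise of energy at most $n\sigma^2$
that is independent of $A$.

When $k\to\infty$, $k=N^{o(1)}$ and $2k\log(N/k)/n\to c\in(0,\infty)$, we find the
best $\Lambda$ over all constructions, efficient or not. There are two phase
transitions. The least possible error tends to $1$ for $\Lambda<e^c$, stays away
from both $0$ and $1$ for $e^c<\Lambda<2e^c$, and tends to $0$ for $\Lambda>2e^c$.

The constructions rest on a finite-sample identity: under a suitable signed weight,
a random combination of the rows of $A$ is exactly Gaussian around the signal.
\end{abstract}

\noindent{\bf Key words.} Noise plus interference. Le Cam deficiency. Normal means.
LASSO. Soft covering.

\section{Introduction}

Suppose we observe a matrix $A\in\reals^{n\times N}$, $n<N$, and the vector
\begin{equation}\label{eq:model}
y=Ax^0+z^0 .
\end{equation}
The entries of $A$ are iid $\normal(0,1/n)$, the unknown $x^0$ has at most $k$
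nonzeros, and, unless we say otherwise, $z^0\sim\normal(0,\sigma^2I)$. A much
simpler problem is \emph{denoising}, in which one sees
\begin{equation}\label{eq:denoise}
w=x^0+\varsigma g,\qquad g\sim\normal(0,I_N).
\end{equation}
For (\ref{eq:denoise}) there is a detailed theory of estimation, multiple testing,
confidence sets and empirical Bayes, much of it exact in finite samples.

Donoho, Maleki and Montanari \cite{DMM11} described $\ell_1$-penalized least squares
in (\ref{eq:model}) through a fictitious problem (\ref{eq:denoise}). Its noise
variance is the \emph{noise plus interference} $\NPI=\sigma^2+\mathrm{MSE}/\delta$,
where $\delta=n/N$. Put $\rho=k/n$, let $M^\pm$ be the minimax risk of soft
thresholding, and set
\begin{equation}\label{eq:gamma}
\gamma=M^\pm(\delta\rho)/\delta .
\end{equation}
Their noise-sensitivity formula says that the worst-case $\NPI$ of the optimally
tuned estimator is $\sigma^2/(1-\gamma)$ if $\gamma<1$, and infinite otherwise. The
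curve $\gamma=1$, written $\rho=\rhoMSE(\delta)$, is also the boundary for noiseless
$\ell_1$ recovery. The underlying risk predictions were later proved
\cite{BM12,MM21}.

This theory and its successors compare particular estimators with denoising through
Lipschitz statistics or a few coordinates at a time (see
Section~\ref{sec:relations}). The picture behind it suggests more, namely that the
measurements are \emph{worth} a direct observation, whatever one wants to do with
them. We ask whether that is true, where in the $(\delta,\rho)$ plane, and at what
noise level.

\subsection{Results}

Let $\Delta(\Lambda)$ be the least total variation error with which a randomized
function of $(A,y)$ can imitate (\ref{eq:denoise}) with
$\varsigma^2=\Lambda\sigma^2$, in the worst case over all $k$-sparse $x^0$. No bound
is placed on the size of the nonzeros.

For fixed $\delta,\rho\in(0,1)$ we prove that $\Delta(\Lambda)$ is exponentially
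small in $N$ for some finite $\Lambda$. If $\rho<\rhoMSE(\delta)$, a construction
based on $\ell_1$ penalization achieves this for every
\begin{equation}\label{eq:Lambda1}
\Lambda>\Lambda_1(\delta,\rho)\equiv\frac{2}{1-\gamma+\gamma\log\gamma}.
\end{equation}
Both facts follow from a finite-sample result that applies to any signal class. It
converts a bound on the squared error of \emph{any} estimator into a white-noise
observation, at the cost of some further rows.

Under extreme undersampling we obtain the exact constants. If $k\to\infty$,
$k=N^{o(1)}$ and $2k\log(N/k)/n\to c\in(0,\infty)$, then
\begin{equation}\label{eq:three}
\Delta(\Lambda)\quad
\begin{cases}
\text{tends to }1, & \Lambda<e^c,\\
\text{stays away from $0$ and $1$}, & e^c<\Lambda<2e^c,\\
\text{tends to }0, & \Lambda>2e^c .
\end{cases}
\end{equation}
The level $e^c\sigma^2$ is the noise plus interference that Nature can force on any
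method. Making that noise white costs a further factor of exactly two.

\subsection{Structure of the Argument}

Given an estimate $\hat x$, one usually forms pseudo-data by adding to it the
back-projected residual. With fresh rows the result is unbiased. However, its variance
is too large in one direction, that of the unknown error $x^0-\hat x$. A combination
of rows whose coefficients are orthogonal to the residual has the opposite defect in
the same direction. Adding the two with equal variances makes the covariance
isotropic, which explains the factor two.

Section~\ref{sec:reduction} corrects the whole distribution, and not just the
covariance. The coefficients are drawn from a signed density, built from a Bessel
function, under which the output is exactly Gaussian. The negative part of this
density is exponentially small as soon as the target variance exceeds twice that of the
usual pseudo-data by a fixed factor. We apply this step to successive blocks of rows,
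improving $\hat x$ along the way.

The lower bounds are in Section~\ref{sec:lower}. Nature spends most of the nonzeros on
interference that cannot be told from Gaussian noise of unknown level. The remaining
nonzeros form a weak probe, whose coordinates cannot all be given the right joint law
unless the variance is doubled.

\subsection{Scope}

The matrix must be Gaussian and independent of the signal and the noise, and the law
of $w$ includes the randomness of $A$. At fixed $\delta>0$ we bound the best $\Lambda$
from both sides but do not determine it. The constructions attaining (\ref{eq:three})
are not efficient. The hypothesis $k=N^{o(1)}$ is used only to show that the factor
two is necessary; the rest of (\ref{eq:three}) holds with $k=o(N)$ in its place.

\section{Soft Thresholding in White Noise}\label{sec:scalar}

We need two facts about the rule $\soft(t;\tau)=\operatorname{sign}(t)(|t|-\tau)_+$;
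see \cite{DJ94,DMM11}. Let $\phi$ and $\Phi$ be the standard normal density and
distribution function. At unit noise, the largest per-coordinate risk over vectors
with a fraction $\eps\in(0,1)$ of nonzeros is
\begin{equation}\label{eq:G}
G_\eps(\tau)=\eps(1+\tau^2)+(1-\eps)\big[2(1+\tau^2)\Phi(-\tau)-2\tau\phi(\tau)\big].
\end{equation}
Its minimum is $M^\pm(\eps)$, attained at some $\tau^\pm(\eps)>0$. Differentiation
gives $G_\eps-\tau G_\eps'/2=\eps+2(1-\eps)\Phi(-\tau)$, so
\begin{equation}\label{eq:df}
M^\pm(\eps)=\eps+2(1-\eps)\Phi(-\tau^\pm(\eps)).
\end{equation}
Thus $M^\pm$ also bounds the expected fraction of coordinates that survive
thresholding.

As $\eps\to0$, $M^\pm(\eps)\sim2\eps\log(1/\eps)$. The constant $c$ in
(\ref{eq:three}) is therefore the limit of $\gamma$.

\section{Main Results}\label{sec:main}

\subsection{Terminology}

Total variation distance is normalized to lie in $[0,1]$. Logarithms are natural and
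$\|\cdot\|$ is the Euclidean norm.

\begin{definition}{\bf (Reduction).}
A \emph{reduction} is a Markov kernel taking $(A,y)$ to a vector $w\in\reals^N$. Its
\emph{error} at $x^0$, for the target variance $\varsigma^2$, is the total variation
distance between the law of $w$ and $\normal(x^0,\varsigma^2I)$.
\end{definition}

\begin{definition}{\bf (Deficiency).}
$\Delta(\Lambda)$ is the infimum over reductions of the supremum over $k$-sparse $x^0$
of the error, when $z^0\sim\normal(0,\sigma^2I)$ and $\varsigma^2=\Lambda\sigma^2$.
\end{definition}

This is Le Cam's deficiency \cite{LeCam86} of (\ref{eq:model}) with respect to
(\ref{eq:denoise}). By scaling, it does not depend on $\sigma>0$.

\subsection{Statements}

The first theorem assumes nothing about the signal.

\begin{theorem}[General reduction]\label{thm:general}
Let $5\le m\le n$ and $\varsigma>0$, and let $\hat x$ be any estimator that uses only
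the first $n-m$ rows. There is a reduction with the following property. For all fixed
$x^0\in\reals^N$ and $z^0\in\reals^n$, and all $\kappa\in(0,1)$, its error is at most
\[
m^2e^{-(1-\kappa)^3(m-3)/12}
+\prob\Big\{\varsigma^2<\frac{2nm}{\kappa(m-3)^2}\,\NPI\Big\},
\qquad
\NPI=\frac{\|z'\|^2}{m}+\frac{\|\hat x-x^0\|^2}{n},
\]
where $z'$ consists of the last $m$ entries of $z^0$. For
$z^0\sim\normal(0,\sigma^2I)$ the same holds with $\sigma^2$ in place of $\|z'\|^2/m$.
\end{theorem}

\begin{theorem}[Proportional growth]\label{thm:prop}
Let $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$. Below, $\beta>0$ depends only on
$\delta,\rho,\Lambda$, and $N$ is large.
\begin{itemize}
\item[(a)] If $\rho<\rhoMSE(\delta)$ and $\Lambda>\Lambda_1(\delta,\rho)$, then
$\Delta(\Lambda)\le e^{-\beta N}$. Apart from linear algebra and Gaussian sampling,
the reduction solves a bounded number of convex programs and samples from a bounded
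number of explicit densities on $[-1,1]$.
\item[(b)] For every $\rho<1$ there is a finite $\Lambda$ with
$\Delta(\Lambda)\le e^{-\beta N}$.
\item[(c)] The reductions in (a) and (b) obey the same error bound for every fixed
noise vector with $\|z^0\|^2\le n\sigma^2$.
\item[(d)] If $\Lambda<1/(1-\rho)$, then $\Delta(\Lambda)\to1$.
\item[(e)] In the other direction, if $\Lambda<(1+\delta^{-1/2})^{-2}$, then $(A,y)$
can be generated from $w\sim\normal(x^0,\Lambda\sigma^2I)$ with total variation error
at most $e^{-\beta N}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Extreme undersampling]\label{thm:sharp}
Let $k\to\infty$, $N/k\to\infty$ and $2k\log(N/k)/n\to c\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $\Lambda>2e^c$, then $\Delta(\Lambda)\to0$.
\item[(b)] If $\Lambda>e^c$, then $\limsup\Delta(\Lambda)<1$.
\item[(c)] If $\Lambda<e^c$, then $\Delta(\Lambda)\to1$.
\item[(d)] If $\Lambda<2e^c$ and also $\log k=o(\log N)$, then
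$\liminf\Delta(\Lambda)>0$.
\end{itemize}
\end{theorem}

\subsection{Interpretation}

Take any decision rule for denoising and any loss with values in $[0,1]$. Applied to
the output of a reduction, the rule has the same risk as in (\ref{eq:denoise}), up to
the error of the reduction. For example, in Theorem~\ref{thm:prop}(a) the $N$
$p$-values $2\Phi(-|w_i|/\varsigma)$ may be treated as exact and independent. The
Benjamini--Hochberg procedure \cite{BH95} then controls the false discovery rate up to
$e^{-\beta N}$. By part (c), this needs no model for the noise beyond independence from
$A$ and a bound on its energy.

Parts (b) and (e) place compressed sensing between two denoising problems whose noise
levels differ by a constant factor. The constant in (a) can be sizeable. For
$\gamma=0.1$, $0.25$ and $0.5$, $\Lambda_1$ is about $3$, $5$ and $13$, and
$\Lambda_1\sim4/(1-\gamma)^2$ as $\gamma\to1$.

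\subsection{Comparison to Other Phase Transitions}

The quantity $\Lambda_1$ diverges on the same curve as the noise sensitivity in
\cite{DMM11}. This reflects the use of $\ell_1$ penalization: by
Theorem~\ref{thm:prop}(b) and (d), the best $\Lambda$ diverges at $\rho=1$. That is
the boundary for optimal estimation identified by Wu and Verd\'u \cite{WV12}.

For binary signals there is an all-or-nothing transition at
$n=2k\log(N/k)/\log(1+\mathrm{SNR})$ \cite{RXZ19}, which in our notation is
$1+\mathrm{SNR}=e^c$. This accounts for the first threshold in (\ref{eq:three}). We
know of no earlier counterpart of the second.

\section{The Reduction}\label{sec:reduction}

From now on we take $\sigma=1$ and write $B=\sqrt n\,A$, $x=x^0/\sqrt n$ and $z=z^0$.
Then $y=Bx+z$, and $B$ has iid standard normal entries. We want an output
$W=w/\sqrt n$ with law $\normal(x,\lambda^{-2}I)$, where $\lambda^2=n/\varsigma^2$. We
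call $\lambda^2$ the \emph{precision}.

\subsection{The Algorithm}

In this subsection and the next, $(B,y)$ is a single block of $m\ge5$ rows, and $z$ is
either fixed or standard normal. We are given a fixed vector $u$, the \emph{pilot}. Put
\[
h=x-u,\qquad r=y-Bu=Bh+z,\qquad s^2=\|h\|^2+\E\|z\|^2/m,\qquad p=(m-3)/2 .
\]
Let $\mathcal J_p$ be the Bessel function of the first kind, and let
$\Omega(t)=\Gamma(p+1)(2/t)^p\mathcal J_p(t)$, with $\Omega(0)=1$. This is the
characteristic function of one coordinate of a uniform unit vector in $\reals^{m-1}$.
For a unit vector $v\in\reals^m$ define
\begin{equation}\label{eq:omega}
\omega(v|r)=e^{\lambda\ip vr}\;\Omega\Big(\lambda\sqrt{\|r\|^2-\ip vr^2}\Big).
\end{equation}
Write $\omega_\pm$ for its positive and negative parts, and $\de v$ for the uniform
probability measure on the sphere.

\begin{quote}
$\Whiten(u,\lambda)$: compute $r=y-Bu$; draw $v$ with density proportional to
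$\omega_+(v|r)$; return $W=u+B^Tv/\lambda$.
\end{quote}

The weight depends on $v$ only through $\ip vr$. To draw $v$, one samples this scalar
and then a uniform direction orthogonal to $r$. The noise level is not used.

\subsection{The Law of the Output}

\begin{lemma}[Exact identity]\label{lem:exact}
For every $r$ we have $\int\omega(v|r)\,\de v=1$. For every bounded measurable $F$,
\[
\E\int F(B^Tv)\,\omega(v|r)\,\de v=\E F(\lambda h+g),\qquad g\sim\normal(0,I_N).
\]
\end{lemma}

\begin{proof}
Let $(v,v')$ be a uniform orthonormal pair in $\reals^m$, and put $\zeta=v+iv'$.
Averaging $e^{\lambda\zeta^Tr}$ over $v'$ given $v$ yields $\omega(v|r)$. The vector
$e^{i\alpha}\zeta$ has the same law as $\zeta$ for every real $\alpha$. For any complex
number $a$, the average of $\exp(e^{i\alpha}a)$ over $\alpha\in[0,2\pi]$ is $1$. Hence
\begin{equation}\label{eq:null}
\E_\zeta\,e^{\lambda\zeta^Tq}=1\qquad\text{for every }q\in\reals^m .
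\end{equation}
Taking $q=r$ proves the first claim.

For the second, condition on $z$ and $\zeta$. The vectors $g=B^Tv$ and $g'=B^Tv'$ are
independent and standard normal, so
\[
\E_B\big[F(B^Tv)e^{\lambda\zeta^Tr}\big]
=\E\big[F(g)e^{\lambda\ip gh}\big]\;\E\big[e^{i\lambda\ip{g'}h}\big]\;e^{\lambda\zeta^Tz}
=\E F(\lambda h+g)\;e^{\lambda\zeta^Tz}.
\]
Here the factors $e^{\lambda^2\|h\|^2/2}$ and $e^{-\lambda^2\|h\|^2/2}$ have cancelled.
Now average over $\zeta$ and use (\ref{eq:null}) with $q=z$. Fubini's theorem applies
because $\E e^{\lambda\|r\|}<\infty$.
\end{proof}

If $\omega$ were nonnegative, the output would be exactly $\normal(x,\lambda^{-2}I)$.
The next lemma bounds the cost of discarding $\omega_-$.

\begin{lemma}\label{lem:trunc}
Let $\kappa\in(0,1)$ and $\lambda^2s^2\le\kappa(m-3)^2/(2m)$. Then the output of
$\Whiten(u,\lambda)$ is within $m^2e^{-(1-\kappa)^3(m-3)/12}$ of
$\normal(x,\lambda^{-2}I)$ in total variation.
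\end{lemma}

\begin{proof}
Let $\mathcal N(r)=\int\omega_-\,\de v$. The density used by the algorithm is
$\omega_+/(1+\mathcal N)$, and its $L^1$ distance from $\omega$ is $2\mathcal N$. Both
integrate to $1$. By Lemma~\ref{lem:exact}, the error is at most $\E\mathcal N(r)$.
Since $\mathcal N(0)=0$, we may assume $r\ne0$.

\emph{A pointwise bound.} Under $\de v$, the variable $t=\ip vr/\|r\|$ has density
$c_m(1-t^2)^p$ on $[-1,1]$, with $c_m\le\sqrt{m/2\pi}$. Put $\ell=\lambda\|r\|$,
$T=\ell t$ and $X=\ell\sqrt{1-t^2}$. We use two classical facts \cite{Watson}:
$\mathcal J_p>0$ on $(0,p]$, and $|\mathcal J_p|\le1$ on $(0,\infty)$. They give
\[
(1-t^2)^p\,\omega_-\le\Gamma(p+1)\,2^p\,\ell^{-2p}\,X^pe^T\,1_{\{X>p\}} .
\]
For $X>p$ we have
\[
p\log\frac Xp\le\frac{X^2-p^2}{2\kappa p},\qquad
T\le\frac{T^2}{2\kappa p}+\frac{\kappa p}2 .
\]
Also $X^2+T^2=\ell^2$ and $\Gamma(p+1)\le3\sqrt p\,(p/e)^p$. Writing
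$a=\ell^2/(2\kappa p^2)$ and integrating over $t$, we obtain
\[
\mathcal N(r)\le2m\,
\exp\Big\{p(a-1-\log a)-p\Big(\frac{1/\kappa-\kappa}2+\log\kappa\Big)\Big\}.
\]
With $\alpha=\log(1/\kappa)$, the last bracket equals
$\sinh\alpha-\alpha\ge(1-\kappa)^3/6$. If $a<1$, we apply the same bound with
$\kappa a$ in place of $\kappa$, which replaces $a$ by $1$. In all cases,
\begin{equation}\label{eq:pointwise}
\mathcal N(r)\le2m\,e^{-p(1-\kappa)^3/6}\,e^{pI(a)},\qquad
I(a)=(a-1-\log a)1_{\{a>1\}} .
\end{equation}

\emph{Averaging.} For fixed $z$ and $0\le2\vartheta s^2<1$,
\[
\E e^{\vartheta\|r\|^2}
=(1-2\vartheta\|h\|^2)^{-m/2}\exp\frac{\vartheta\|z\|^2}{1-2\vartheta\|h\|^2}
\le(1-2\vartheta s^2)^{-m/2},
\]
because $e^t\le1/(1-t)$ for $t<1$. For Gaussian $z$ the two ends are equal. Chernoff's
bound gives $\prob\{\|r\|^2\ge a'ms^2\}\le e^{-mI(a')/2}$ for $a'\ge1$. The hypothesis
implies $a\le\|r\|^2/(ms^2)$, so $\prob\{I(a)>t\}\le e^{-mt/2}$ for $t>0$. Therefore
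\[
\E e^{pI(a)}\le1+\frac p{m/2-p}=\frac m3 .
\]
Insert this in (\ref{eq:pointwise}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply $\Whiten(\hat x/\sqrt n,\sqrt n/\varsigma)$ to the last $m$ rows. Condition on
$\hat x$ and use Lemma~\ref{lem:trunc}.
\end{proof}

Lemma~\ref{lem:trunc} extracts a precision of almost $m/(2s^2)$. The usual pseudo-data
give twice as much, but with an error that is only bounded away from $1$.

\begin{lemma}\label{lem:cheap}
Let $z$ be standard normal, $\theta\in(0,1)$ and $\lambda^2s^2\le\theta m$. With $g$ an
independent standard normal vector, put
\[
W=u+B^Tr/m+\big(\lambda^{-2}-\|r\|^2/m^2\big)_+^{1/2}\,g .
\]
For $m\ge m_0(\theta)$, the law of $W$ is within $1-\beta_0$ of
$\normal(x,\lambda^{-2}I)$, where $\beta_0>0$ depends only on $\theta$.
\end{lemma}

\begin{proof}
Given $r$, the rows of $B$ are independent with laws
$\normal(r_ih/s^2,\,I-hh^T/s^2)$. By Chebyshev's inequality, the event
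$|\,\|r\|^2/(ms^2)-1|\le2/\sqrt m$ has probability at least $1/2$. On this event,
$\lambda^2\|r\|^2/m^2\le(1+\theta)/2$ for large $m$.

Given such an $r$, the vector $\lambda(W-x)$ is Gaussian. It is standard on the
orthogonal complement of $h$ (of any fixed direction, if $h=0$). Its remaining
coordinate is independent of these, with mean in $[-2,2]$ and variance in
$[(1-\theta)/2,1]$. On the slab where that coordinate lies in $[-1,1]$, its density is
therefore at least a constant, depending on $\theta$, times the standard normal
density. Averaging over $r$ proves the claim.
\end{proof}

\subsection{Combining Blocks}

Split the rows into $J$ blocks of size $m=\lfloor n/J\rfloor$. Let the pilot $u_j$ and
the number $\lambda_j\ge0$ be chosen from the blocks before $j$, possibly with
independent randomization, subject to $\sum_j\lambda_j^2=\lambda^2$ for a constant
$\lambda>0$. Obtain $W_j$ from block $j$ by the method of Lemma~\ref{lem:trunc} or
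Lemma~\ref{lem:cheap}, skipping the block if $\lambda_j=0$. Return
\begin{equation}\label{eq:combine}
W=\lambda^{-2}\sum_j\lambda_j^2W_j .
\end{equation}
Call block $j$ \emph{admissible} if $(u_j,\lambda_j)$ satisfies the hypothesis of the
lemma used.

\begin{lemma}\label{lem:combine}
If each admissible block has error at most $e_0$, then $W$ is within
\[
1-(1-e_0)^J+\prob\{\text{some block is not admissible}\}
\]
of $\normal(x,\lambda^{-2}I)$ in total variation.
\end{lemma}

\begin{proof}
Let $\xi_j=\lambda_j(W_j-x)$, or a fresh standard normal vector if $\lambda_j=0$.
Successively for each $j$, and conditionally on the past, couple $\xi_j$ maximally with
a standard normal vector $\xi_j'$. Since $\lambda_j$ is determined by the past, for
every $t\in\reals^N$
\[
\E\exp\Big\{i\sum_j\lambda_j\ip t{\xi_j'}+\frac{\|t\|^2}2\sum_j\lambda_j^2\Big\}=1 .
\]
Hence $\sum_j\lambda_j\xi_j'\sim\normal(0,\lambda^2I)$. Given the past, the event
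``$\xi_j=\xi_j'$, or block $j$ is not admissible'' has probability at least $1-e_0$.
All $J$ of these events occur with probability at least $(1-e_0)^J$. Finally,
$\lambda^2(W-x)=\sum_j\lambda_j\xi_j$.
\end{proof}

\subsection{Derivation of Theorem \ref{thm:prop}}

Parts (a)--(c) share a preliminary step. Add a uniform unit vector to $y$, and multiply
$(B,y)$ by an independent Haar orthogonal matrix. The new matrix is again standard
Gaussian. The new noise is independent of it, spherically symmetric and almost surely
nonzero. Fix $\eta>0$. Whether the original noise was standard normal or fixed with
$\|z\|^2\le n$, any given block of $m\asymp n$ rows now has noise energy in
$(0,(1+\eta)m]$, except with exponentially small probability. We condition on a noise
vector with this property in each block. Part (c) is then proved together with (a) and
(b).

For (a), use $J$ blocks. When $\gamma<j/J<1$, take as pilot for block $j+1$ the
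estimator of Lemma~\ref{lem:lasso}, computed from the first $j$ blocks. Except with
exponentially small probability, block $j+1$ then has
\[
s^2\le(1+\eta)\Big(\frac1{1-\gamma J/j}+\eta\Big).
\]
Given $\theta<1/2$, take $\eta$ small. By Lemma~\ref{lem:trunc}, the block yields any
precision up to $\theta m(1-\gamma J/j)$ with exponentially small error. As
$N\to\infty$ and then $J\to\infty$, the sum of these precisions, divided by $n$, tends
to
\[
\theta\int_\gamma^1(1-\gamma/t)\,\de t=\theta\,(1-\gamma+\gamma\log\gamma).
\]
If $\Lambda>\Lambda_1$, we can fix $\theta$ and $J$ so that the sum exceeds
$n/\Lambda$. Scale the precisions down to this total and apply
Lemma~\ref{lem:combine}.

For (b), set aside $m=\lfloor(1-\rho)n/2\rfloor$ rows. By Lemma~\ref{lem:subset}, the
other rows give a pilot with $\|x-u\|\le C(\delta,\rho)$, except with exponentially
small probability. Apply Theorem~\ref{thm:general}.

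For (e), draw $A$ and $g\sim\normal(0,I_n)$, and set
$y=Aw+(I-\Lambda AA^T)^{1/2}g$. Given $A$, this has exactly the right law if
$\Lambda\|A\|_{\rm op}^2\le1$. That condition fails with exponentially small
probability, by the standard bound on the norm of a Gaussian matrix.

Part (d) is proved in Section~\ref{sec:oracle}. \qed

\subsection{Derivation of Theorem \ref{thm:sharp}(a,b)}

Now $z$ is standard normal. Write $\npi(u)=1+\|x-u\|^2$. The total precision depends on
the average of $1/\npi$ over the successive pilots. A single signal cannot be least
favorable at every sample size, and the following cumulative bound takes advantage of
this.

\begin{lemma}\label{lem:online}
Fix $R,\eta>0$ and a sequence $d_n\to0$. Let $\Theta\subset\reals^N$ lie in a ball of
radius $R$ and be a union of at most $e^H$ sets of diameter at most $d_n$. There is a
randomized rule that computes $u_i$ from the rows before $i$, for $i\le n$, such that
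\[
\sup_{x\in\Theta}\prob\Big\{\sum_{i\le n}\log\npi(u_i)>2H+\eta n\Big\}\to0 .
\]
The convergence is uniform in $N$, $\Theta$ and $H$.
\end{lemma}

\begin{proof}
First let $x$ have a known, finitely supported prior $\pi$ on $\Theta$. All estimates
below are uniform in $\pi$. Let $b_i$ be the $i$th row. Let $u_i$ and $C_i$ be the
posterior mean and covariance given the earlier rows. Put $s_i^2=\npi(u_i)\le1+4R^2$
and $r_i=y_i-\ip{b_i}{u_i}$.

\emph{Step 1: the covariances are small.} Given the past and $h=x-u_i$, we have
$\E\,b_ir_i=h$ and $\E\,b_ib_i^Tr_i^2=s_i^2I+2hh^T\preceq QI$, where $Q=3(1+4R^2)$. So
the estimator $u_i+C_ib_ir_i/Q$ has risk at most $\E\tr C_i-\E\tr C_i^2/Q$. The next
posterior mean does at least as well. Summing over $i$ gives
\begin{equation}\label{eq:cov}
\sum_i\E\tr C_i^2\le QR^2 .
\end{equation}

\emph{Step 2: the residual is nearly independent of the row.} Let $f_i(r|b)$ be the
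density of $r_i$ given the past and $b_i=b$, and let $\bar f_i(r)=\E_bf_i(r|b)$. Let
$h,h'$ be independent posterior draws of $x-u_i$. Gaussian integration gives
\[
\int\E_b(f_i-\bar f_i)^2\de r
=\E_{h,h'}\bigg[\frac1{\sqrt{2\pi(2+\|h-h'\|^2)}}
-\frac1{\sqrt{2\pi(2+\|h\|^2+\|h'\|^2)}}\bigg].
\]
This is at most $\E_{h,h'}|\ip h{h'}|\le(\tr C_i^2)^{1/2}$. Moreover, $f_i\le1$ and
$\bar f_i(r)\ge c_Re^{-r^2/2}$ for some $c_R>0$. Bound $\log^+(f_i/\bar f_i)$ by
$|f_i-\bar f_i|/\bar f_i$ when $|r|\le t$, and by $r^2/2-\log c_R$ otherwise. By
Cauchy--Schwarz,
\[
\E\log^+\frac{f_i(r_i|b_i)}{\bar f_i(r_i)}
\le C(R,t)\,(\E\tr C_i^2)^{1/4}+e(R,t),
\]
where $e(R,t)\to0$ as $t\to\infty$. By (\ref{eq:cov}), the sum of the left side over
$i$ is $o(n)$.

\emph{Step 3: the information bound.} Let $\phi_s$ be the $\normal(0,s^2)$ density, and
put $\imath=\sum_i\log[\phi(z_i)/f_i(r_i|b_i)]$. Then
\[
\sum_i\log s_i=\imath+\sum_i\log\frac{f_i(r_i|b_i)}{\bar f_i(r_i)}
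+\sum_i\log\frac{\bar f_i(r_i)}{\phi_{s_i}(r_i)}
+\frac12\sum_i\Big(z_i^2-\frac{r_i^2}{s_i^2}\Big).
\]
The first sum on the right is at most $o_P(n)$ by Step 2. Given $x$ and the past, $r_i$
has density $\phi_{s_i}$. So the exponential of the second sum has mean $1$, and the
third sum is $O_P(\sqrt n)$. Hence $\sum_i\log s_i\le\imath+o_P(n)$.

The product $\prod_if_i(r_i|b_i)$ is the marginal density of $y$ given $B$. Make the
covering sets disjoint, and let $\mathcal C$ be the one that contains $x$. Restricting
the prior to $\mathcal C$ and using Jensen's inequality,
\[
\imath\le-\log\pi(\mathcal C)
+\frac12\int\big(\|y-Bx'\|^2-\|z\|^2\big)\,\pi(\de x'|\mathcal C).
\]
The first term exceeds $H+t$ with probability at most $e^{-t}$. The second has mean
absolute value at most $nd_n^2+\sqrt n\,d_n$. Thus
$\sum_i\log\npi(u_i)\le2H+o_P(n)$.

\emph{Step 4: removing the prior.} Let $\Theta'\subset\Theta$ be a finite
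$n^{-2}$-net. For each prior on $\Theta'$ we have found a rule for which the sum
exceeds $2H+\eta n/2$ with probability $o(1)$. The minimax theorem for a finite
parameter set gives a mixture of rules for which this holds at every point of
$\Theta'$. Moving $x$ by $n^{-2}$ changes the law of the data by $o(1)$ in total
variation, and changes the sum by at most $1/n$.
\end{proof}

We now prove (a) and (b). Choose $\theta$ with $\theta\Lambda>e^c$, where $\theta<1/2$
in case (a) and $\theta<1$ in case (b). Choose $J$ large and $\eta>0$ small so that
\begin{equation}\label{eq:choice}
\theta e^{-\eta}\,\frac{J-3}J\exp\Big\{-\frac{J(c+3\eta)}{J-3}\Big\}>\frac1\Lambda .
\end{equation}
Split the rows into $J$ blocks. The statements that follow hold with probability
tending to one, uniformly in $x$. Note that $k/n\to0$ and
$\log\binom Nk=cn/2+o(n)$.

Block 1 localizes the signal. By Lemma~\ref{lem:subset} it gives a ball of radius
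$R=R(J,c)$ that contains $x$. We round its center to a countable set, which avoids
questions of measurability. Let $\Theta$ be the set of $k$-sparse vectors in this ball.
With $d_n=k/n$, it is covered by $\binom Nk(1+4R/d_n)^k$ sets of diameter at most
$d_n$. So $2H=cn+o(n)$. Run the rule of Lemma~\ref{lem:online} on blocks $3,\dots,J$.

Block 2 evaluates the resulting estimates $u_i$, which are independent of it. The mean
squared residual of $u_i$ on this block is $\npi(u_i)\chi^2_m/m$. By a union bound, it
is within a factor $e^{\pm\eta}$ of $\npi(u_i)$ for all $i$.

For $j\ge4$, consider the $m$ estimates produced during block $j-1$. The pilot for
block $j$ is the one with the smallest mean squared residual on block 2; call that
value $\hat s_j^2$. A minimum is at most an average, so Lemma~\ref{lem:online} gives
$\sum_{j\ge4}\log\hat s_j^2\le J(c+3\eta)$. By the inequality of arithmetic and
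geometric means and (\ref{eq:choice}),
\[
\sum_{j\ge4}\theta e^{-\eta}m/\hat s_j^2\ge n/\Lambda .
\]
Set $\lambda_1=\lambda_2=\lambda_3=0$. For $4\le j<J$, let $\lambda_j^2$ be the smaller
of $\theta e^{-\eta}m/\hat s_j^2$ and the unused part of $n/\Lambda$. Let $\lambda_J^2$
be whatever remains. With probability tending to one, every block has
$\lambda_j^2s^2\le\theta m$. Lemma~\ref{lem:combine} now gives (a) when combined with
Lemma~\ref{lem:trunc}, and (b) when combined with Lemma~\ref{lem:cheap}. \qed

\section{Least-Favorable Signals}\label{sec:lower}

\subsection{Known Support}\label{sec:oracle}

\begin{lemma}\label{lem:oracle}
Let $y=Bx+sz$ with $x\in\reals^K$, $K\le n$, and let $t>0$. There is a prior on $x$
under which every randomized estimator $W$ satisfies
\[
\prob\{\|W-x\|^2\le t\}\le2\,\prob\{s^2\chi^2_K/\chi^2_{n-K+1}\le t\},
\]
where the two chi-squared variables are independent.
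\end{lemma}

\begin{proof}
Under the prior $\normal(0,aI)$, the posterior is Gaussian with covariance
$C_a=(B^TB/s^2+I/a)^{-1}$. By Anderson's inequality, the left side is at most
$\prob\{g^TC_ag\le t\}$. As $a\to\infty$, $g^TC_ag$ increases to
$s^2g^T(B^TB)^{-1}g$, which has the law of $s^2\chi_K^2/\chi^2_{n-K+1}$.
\end{proof}

To prove Theorem~\ref{thm:prop}(d), put the signal on $K=k$ known coordinates. Take
$s=1$ and $\Lambda\rho<t<\rho/(1-\rho)$. The squared error on these coordinates is at
most $t$ with probability tending to $1$ under the target law. Under any reduction,
this probability tends to $0$. \qed

\subsection{Interference That Imitates Noise}

\begin{lemma}[Successive soft covering]\label{lem:cover}
Let $B_1,\dots,B_K$ be independent $n\times L$ standard Gaussian matrices, and let
$b_l$ be a column of $B_l$ chosen uniformly and independently. For $s_0>0$ and an
independent standard normal $z$, put
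\[
Y_l=s_0z+\mu_1b_1+\dots+\mu_lb_l,\qquad s_l^2=s_0^2+\mu_1^2+\dots+\mu_l^2 .
\]
Suppose $\alpha\in(0,1/2)$ and $n\log(s_l/s_{l-1})\le(1-2\alpha)\log L$ for all $l$.
Then
\[
I(Y_K;B_1,\dots,B_K)\le K\alpha^{-1}L^{-\alpha^2}.
\]
\end{lemma}

Since $Y_K\sim\normal(0,s_K^2I)$, this mutual information is the Kullback--Leibler
divergence from the law under which $Y_K$ is white noise independent of the matrices.

\begin{proof}
The matrix $B_l$ is independent of $(B_{>l},b_{>l})$. By the chain rule, the
information is therefore at most
\[
\sum_lI(Y_K;B_l\,|\,B_{>l},b_{>l})=\sum_lI(Y_l;B_l).
\]
Here $Y_l=\mu_lb_l+Y_{l-1}$, and $Y_{l-1}\sim\normal(0,s_{l-1}^2I)$ is independent of
$(B_l,b_l)$. Let $\imath(b,Y)$ be the log ratio of the $\normal(\mu_lb,s_{l-1}^2I)$ and
$\normal(0,s_l^2I)$ densities at $Y$. Then $I(Y_l;B_l)$ is the expected logarithm of
the average of $e^{\imath(b,Y_l)}$ over the columns $b$ of $B_l$. Given $(b_l,Y_l)$,
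each unchosen column contributes a term of mean $1$. By Jensen's inequality,
\[
I(Y_l;B_l)\le\E\log\big(1+e^{\imath(b_l,Y_l)}/L\big)
\le\alpha^{-1}L^{-\alpha}\,\E e^{\alpha\imath(b_l,Y_l)} .
\]
With $\varrho=\mu_l^2/s_l^2$, a Gaussian integral gives
\[
\E e^{\alpha\imath(b_l,Y_l)}
=(1-\varrho)^{-\alpha n/2}(1-\alpha^2\varrho)^{-n/2}
\le(s_l/s_{l-1})^{(\alpha+\alpha^2)n}\le L^{\alpha-\alpha^2}.\qedhere
\]
\end{proof}

Assume the setting of Theorem~\ref{thm:sharp}, and fix $\bar s>1$ with $\bar s^2<e^c$.
Choose small $\eta,\alpha>0$ with $\log\bar s^2<c(1-\eta)(1-2\alpha)$, and set
$K=\lfloor\eta k\rfloor$. A \emph{probe} is a $K$-sparse vector supported on the first
$N'=\lceil N/2\rceil$ coordinates.

Among the other coordinates, mark $k-K$ disjoint sections of length
$L=\lfloor N/(2k)\rfloor$. Given $s\in[1,\bar s]$, let $x''$ have one uniformly placed
nonzero in each section, with amplitudes $\mu_l$ such that $s_l=s^{l/(k-K)}$. The
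hypothesis of Lemma~\ref{lem:cover} holds for large $N$. For every probe $x'$, the
vector $x'+x''$ is $k$-sparse, and
\begin{equation}\label{eq:fake}
\mathrm{KL}\Big(\,\mathrm{Law}\big(B,\,B(x'+x'')+z\big)\ \Big\|\
\mathrm{Law}\big(B,\,Bx'+sz\big)\Big)\le D\equiv k\alpha^{-1}L^{-\alpha^2}.
\end{equation}
We always have $D=o(k)$. If $\log k=o(\log N)$, then $D\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Take $\Lambda<\Lambda'<\bar s^2$ and $s=\bar s$. Draw the probe on $K$ fixed
coordinates from the prior of Lemma~\ref{lem:oracle}, with $t=\Lambda'K/n$. For a given
reduction, let $E$ be the event that the squared error on these coordinates is at most
$t$.

Under the second law in (\ref{eq:fake}), Lemma~\ref{lem:oracle} and chi-squared tail
bounds show that $E$ has probability at most $e^{-\beta k}$ for some $\beta>0$. By data
processing, its probability under the first law is at most
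$(D+\log2)/(\beta k)\to0$. Under the target law its probability tends to $1$.
\end{proof}

\subsection{The Factor Two}

We prove Theorem~\ref{thm:sharp}(d). Suppose that, along a subsequence, some reductions
have worst-case error tending to zero. We must show that $\Lambda\ge2e^c$. By
(\ref{eq:fake}) and Pinsker's inequality, these reductions also work at a larger noise
level that they do not know:
\begin{quote}
$(*)$ On data $(B,Bx'+sz)$, the first $N'$ coordinates of $W$ are within $o(1)$ of
$\normal(x',\Lambda I/n)$ in total variation, uniformly over probes $x'$ and
$s\in[1,\bar s]$.
\end{quote}
We will bound, from both sides, the correlation between $\|y\|^2$ and the summed error
on a random probe.

\subsubsection*{The probe}

Fix $0<s_0<1<s<\bar s$ and a large integer $q$. Define $a>0$ and $\mu$ by
\[
s^2=s_0^2+(q-1)a^2,\qquad\mu=a/\sqrt K .
\]
Among the first $N'$ coordinates, mark $qK$ disjoint sections of length
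$L'=\lfloor N'/(qK)\rfloor$. Choose a uniform index $i_l$ in each section, and let
$b_l$ be column $i_l$ of $B$. Let $T$ be an independent uniform $K$-subset of the
sections. Consider two laws for the data:
\[
\mathsf P:\quad y=\mu\sum_{l\in T}b_l+sz,
\qquad\qquad
\mathsf Q:\quad y=\mu\sum_{l=1}^{qK}b_l+s_0z .
\]
The law $\mathsf P$ is covered by $(*)$. The law $\mathsf Q$ is only a device, and its
signal need not be $k$-sparse.

Apply Lemma~\ref{lem:cover}, with $\alpha=1/4$, to the sections outside $T$. Its
hypothesis holds for large $q$, because
\[
n\log\frac{s_l}{s_{l-1}}\le\frac{na^2}{2Ks_0^2}\sim\frac{a^2}{c\eta s_0^2}\log L' .
\]
Its bound tends to zero, because $\log k=o(\log N)$. So the laws of
$(B,y,W,T,(i_l)_{l\in T})$ under $\mathsf P$ and $\mathsf Q$ are within $o(1)$ in total
variation.

Define
\[
\xi_l=\sqrt{n/\Lambda}\,(W_{i_l}-\mu),\qquad
Z=\frac1{\sqrt K}\sum_{l\in T}\xi_l,\qquad
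U=\frac{\|y\|^2/(s^2+a^2)-n}{\sqrt{2n}} .
\]
Under either law, $(\xi_l)_{l\in T}$ is within $o(1)$ of a standard normal vector, and
$Z$ and $U$ are each asymptotically standard normal. The scalar statistics used below
are tight, and we pass to a subsequence along which they converge jointly in law. In
what follows, expectations refer to the limits. The pair $(Z,U)$ has the same limit
under $\mathsf P$ and $\mathsf Q$.

\subsubsection*{The correlation is small}

Work under $\mathsf Q$, where $T$ is independent of $(B,y,W,(i_l)_{l\le qK})$. Split
the sections uniformly at random into $q$ groups of size $K$. Each group can play the
role of $T$. Hence, in probability, the whole population $(\xi_l)_{l\le qK}$ has mean
$o(1)$, mean square $1+o(1)$ and maximum absolute value $o(\sqrt K)$.

Write $Z=Z_1+Z_2$, where $Z_1=(q\sqrt K)^{-1}\sum_{l\le qK}\xi_l$ is the average of $Z$
over $T$. The three properties just listed suffice for the central limit theorem for
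sampling without replacement \cite{Hajek60}. It shows that, conditionally on everything
but $T$, the variable $Z_2$ is asymptotically $\normal(0,1-1/q)$. In the limit, $Z_2$
is therefore independent of $(Z_1,U)$. Since $\E Z^2=1$, we get $\E Z_1^2=1/q$, and so
\begin{equation}\label{eq:small}
\E ZU=\E Z_1U\le q^{-1/2}.
\end{equation}

\subsubsection*{The correlation is large}

Work under $\mathsf P$. Here $y=a\bar b+sz$, where $\bar b=K^{-1/2}\sum_{l\in T}b_l$ is
standard normal. Thus
\[
(s^2+a^2)\,U=a^2U_1+s^2U_2+\sqrt2\,as\,V,
\]
where the following three statistics are asymptotically standard normal:
\[
U_1=\frac{\|\bar b\|^2-n}{\sqrt{2n}},\qquad
U_2=\frac{\|z\|^2-n}{\sqrt{2n}},\qquad
V=\frac{\ip{\bar b}z}{\sqrt n}.
\]
We use Le Cam's third lemma \cite[Theorem 6.6]{vdV98} in the following form. If a
statistic and a likelihood ratio converge jointly to $(Z,\mathcal L)$ with
$\E\mathcal L=1$, then under the alternative the statistic converges to the law
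$\E[\mathcal L\,1_{\{Z\in\cdot\}}]$.

Fix $t\in\reals$. Change the true amplitude to $\mu+ts/\sqrt{nK}$, keeping the
definition of $Z$. The log likelihood ratio is $tV-t^2/2+o_P(1)$. By $(*)$, the new
limit law of $Z$ is $\normal(ts/\sqrt\Lambda,1)$. Hence
$\E[Ze^{tV-t^2/2}]=ts/\sqrt\Lambda$. Differentiating at $t=0$ gives
$\E ZV=s/\sqrt\Lambda$.

Next, change only the noise level, to $s(1+t/\sqrt{2n})$. The log likelihood ratio is
$tU_2-t^2/2+o_P(1)$. By $(*)$, the limit law of $Z$ is unchanged. The same argument
gives $\E ZU_2=0$. Finally, $|\E ZU_1|\le1$. Therefore
\begin{equation}\label{eq:large}
\E ZU\ge\frac{\sqrt2\,as^2/\sqrt\Lambda-a^2}{s^2+a^2}.
\end{equation}

\subsubsection*{Conclusion}

Combine (\ref{eq:small}) and (\ref{eq:large}), and multiply by $\sqrt q$. As
$q\to\infty$ we have $qa^2\to s^2-s_0^2$, so $\Lambda\ge2(s^2-s_0^2)$. Letting
$s_0\to0$, $s\to\bar s$ and $\bar s^2\to e^c$ gives $\Lambda\ge2e^c$. \qed

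\section{Extensions}

\subsection{Other Signal Classes}

Let $\mathcal X_N\subset\reals^N$ be closed under multiplication by positive scalars,
and let $n=\lfloor\delta N\rfloor$. Call the class \emph{stable at $\delta$} if there
are estimators and a constant $C$ such that
$\sup_{x^0\in\mathcal X_N}\prob\{\|\hat x-x^0\|^2>CN\sigma^2\}\to0$. Call it
\emph{reducible at $\delta$} if, for some finite $\Lambda$, the deficiency over
$\mathcal X_N$ tends to zero.

\begin{corollary}
A class that is reducible at $\delta$ is stable at $\delta$. A class that is stable at
$\delta$ is reducible at every $\delta'>\delta$.
\end{corollary}

\begin{proof}
For the first claim, use $w$ itself as the estimator. For the second, rescale the first
$\lfloor\delta N\rfloor$ rows, compute the estimator from them, and apply
Theorem~\ref{thm:general}.
\end{proof}

So, for each such class, the boundary for bounded noise sensitivity is also the
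boundary for simulating denoising. This covers nonnegative sparse signals
\cite{DMM11}, and the block-sparse, monotone and piecewise constant signals of
\cite{DJM13}.

\subsection{Other Matrices}

Suppose the rows of $A$ are iid $\normal(0,\Sigma/n)$, with $\Sigma$ known and
invertible. After a change of variables, Theorem~\ref{thm:general} holds with target
$\normal(x^0,\varsigma^2\Sigma^{-1})$ and with $\|\Sigma^{1/2}(\hat x-x^0)\|^2$ in the
definition of $\NPI$. We have no analogue of Lemma~\ref{lem:exact} for non-Gaussian
entries.

\section{Relations with Statistics and Information Theory}\label{sec:relations}

\subsection{Message Passing and Debiasing}

Approximate message passing forms pseudo-data whose empirical distribution is that of
signal plus Gaussian noise \cite{DMM09,BM11}. In \cite{DJM13} this is used to relate
phase transitions to minimax denoising. The debiased LASSO plays the same role in
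inference. Under proportional growth, its Gaussian approximation is known for empirical
distributions \cite{MM21}, Lipschitz functions \cite{CMW23} and single projections
\cite{BZ23}.

Those results have smaller variance than ours, and are preferable when one of these
forms of approximation is enough. They do not give total variation closeness of the
whole vector. Theorem~\ref{thm:sharp} shows that, in its regime, some loss is
unavoidable if that is required.

The idea of accumulating Gaussian pseudo-data over successive batches, as in
(\ref{eq:combine}), appears in mini-batch message passing \cite{MKTZ17}.

\subsection{Comparison of Experiments}

The asymptotic equivalence of regression and white noise \cite{BL96,BCLZ02} concerns
smooth classes, where a pilot makes the interference negligible. Here the interference
is of the same order as the noise. Localizing with a pilot is a standard device of that
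literature.

Computable kernels between statistical models are central to average-case reductions
\cite{MW15,BBH18}. In particular, Lou, Bresler and Pananjady \cite{LBP24} first find an
exact signed kernel and then control its negative part. Section~\ref{sec:reduction}
follows that plan. The mean value property (\ref{eq:null}) is classical. To our
knowledge, its use through the kernel (\ref{eq:omega}) and the lower bound of
Theorem~\ref{thm:sharp}(d) are new.

\subsection{Information Theory}

Bounding cumulative prediction loss by entropy, as in Step 3 of
Lemma~\ref{lem:online}, is the method of Yang and Barron \cite{YB99}. Steps 1 and 2
adapt the decorrelation and conditional central limit arguments of Reeves and Pfister
\cite{RP19}.

Soft covering is due to Wyner \cite{Wyner75}, and the one-section estimate in
Lemma~\ref{lem:cover} is a standard form of it \cite{Hayashi06}. The geometric
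amplitudes in (\ref{eq:fake}) are the power allocation of sparse superposition codes
\cite{JB14}, used here at a rate just above capacity.

\appendix
\section{Two Pilot Estimators}

In this appendix $y=Bx+z$, where $B$ is an $m\times N$ standard Gaussian matrix, $x$ is
$k$-sparse and $z$ is fixed. Both lemmas are variants of known results. We include
proofs because we need exponential bounds that are uniform in $x$ and $z$.

\begin{lemma}\label{lem:subset}
Let $\eta\in(0,1)$, $1\le k\le(1-\eta)m$, $k<N$ and $\log\binom Nk\le m/\eta$. Let $u$
minimize $\|y-Bu\|$ over $k$-sparse vectors. With probability at least $1-e^{-m}$,
$\|u-x\|\le C(\eta)\|z\|/\sqrt m$.
\end{lemma}

\begin{proof}
We have $\|B(u-x)\|\le2\|z\|$. The vector $u-x$ lies in one of $\binom Nk$ fixed
subspaces of dimension $k+1$. On each of them, the least singular value of $B$ is below
$t$ with probability at most $(e\sqrt m\,t/(m-k))^{m-k}$
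\cite[Proposition A.3]{HMT11}. Take $t$ to be a small multiple of $\sqrt m$, depending
on $\eta$, and use a union bound.
\end{proof}

The second lemma is the noise-sensitivity bound of \cite{DMM11} for the square-root
LASSO \cite{BCW11}; compare \cite{OTH13}.

\begin{lemma}\label{lem:lasso}
Let $k/N\to\eps\in(0,1)$ and $m/N\to\delta'>M\equiv M^\pm(\eps)$. Let $u$ minimize
$\|y-Bu\|+\tau\|u\|_1$, with $\tau=\tau^\pm(\eps)$. For each $\eta>0$ there is
$\beta>0$ such that, for large $N$ and all $k$-sparse $x$ and $z\ne0$,
\[
\prob\Big\{\|u-x\|^2>\Big(\frac M{\delta'-M}+\eta\Big)\frac{\|z\|^2}m\Big\}
\le e^{-\beta N}.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\|z\|^2=m$. Put $R^2=M/(\delta'-M)+\eta$ and
$\psi(h)=\tau(\|x+h\|_1-\|x\|_1)$. With independent standard normal $g\in\reals^N$ and
$g'\in\reals^m$, define
\[
F(h)=\frac{\|Bh-z\|+\psi(h)}{\sqrt m},\qquad
f(h)=\frac{\big(\big\|\,\|h\|g'-z\big\|-\ip gh\big)_++\psi(h)}{\sqrt m}.
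\]
Write $\|Bh-z\|=\max_{\|v\|\le1}\ip v{Bh-z}$. The Gaussian min-max theorem
\cite{Gordon88,TOH15} states that, for compact $S$ and real $a$,
\[
\prob\{\min_SF<a\}\le2\,\prob\{\min_Sf\le a\},\qquad
\prob\{\min_SF>a\}\le2\,\prob\{\min_Sf\ge a\},
\]
where the second inequality requires $S$ to be convex.

Let $\bar h=\soft(x+tg;t\tau)-x$. By (\ref{eq:G}),
$\E\|\bar h\|^2\le t^2N(M+o(1))$. By continuity we can therefore choose $t>0$ with
$mt^2=1+\E\|\bar h\|^2$. Put $s=t\sqrt m$ and $\varrho=\sqrt{s^2-1}$. Then
$\varrho^2\le M/(\delta'-M)+o(1)$. Gaussian integration by parts and (\ref{eq:df}) give
\begin{equation}\label{eq:dfbound}
m^{-1/2}\,\E\ip g{\bar h}\le s\,(M/\delta'+o(1))<s .
\end{equation}

Since $|\bar h_i|\le t(|g_i|+\tau)$, each of $\|\bar h\|^2$, $m^{-1/2}\ip g{\bar h}$
and $m^{-1/2}\psi(\bar h)$ is a sum of $N$ independent terms bounded in absolute value
by $C(1+g_i^2)/N$. By Bernstein's inequality, each is within any fixed tolerance of its
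mean, except with exponentially small probability. In the same sense,
$m^{-1/2}\|\,\|h\|g'-z\|$ is close to $\sqrt{1+\|h\|^2}$, uniformly over $\|h\|\le R$.

Put $f_*=s+m^{-1/2}\E[\psi(\bar h)-\ip g{\bar h}]$ and fix $\eta'>0$. Using
(\ref{eq:dfbound}), we obtain $\|\bar h\|<R$ and $f(\bar h)\le f_*+\eta'$, except with
exponentially small probability.

The vector $g-\bar h/t$ is a subgradient of $\psi$ at $\bar h$. Hence
\[
\psi(h)-\ip gh\ge\psi(\bar h)-\ip g{\bar h}-\ip{\bar h}{h-\bar h}/t .
\]
On the same event, every $h$ with $\|h\|=R$ therefore satisfies
\[
f(h)\ge f_*+\sqrt{1+R^2}-s-\frac{\varrho(R-\varrho)}s-\eta'
\ge f_*+\frac{(R-\varrho)^2}{2(1+R^2)^{3/2}}-\eta' .
\]
The gap $R-\varrho$ is bounded away from zero. Take $\eta'$ small, and apply the two
comparison inequalities to the sphere and to the ball of radius $R$, respectively.
Except with exponentially small probability, the minimum of $F$ on the sphere exceeds
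its minimum on the ball. Since $F$ is convex, all its minimizers lie in the ball, and
$u-x$ is one of them.
\end{proof}

\end{document}
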